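\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}
\setlist{nosep}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sd}{\mathbb{S}_d}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\trace}{\operatorname{trace}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vecc}{\operatorname{vec}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{Bootstrap Selection of the Ambiguity Radius for Gaussian Covariance\\
Is Valid in Every Dimension}
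\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The graphical lasso solves a distributionally robust problem whose ambiguity
radius is its regularization parameter. The RobSel algorithm of
Cisneros-Velarde, Oh and Petersen sets this radius to a bootstrap quantile of
the error of the sample covariance, and its justification in high dimensions
was left open. We prove that for Gaussian data no condition on the dimension is
needed. After multiplication by any fixed factor above one, the bootstrap
radius has asymptotic coverage at least the nominal level. This holds uniformly
over all dimensions, all covariance matrices, all entrywise $\ell_q$ norms, and
all norms that are suprema of bilinear forms. It includes regimes in which the
central limit theorem fails and regimes in which the sample covariance is
inconsistent. The main tool is a Gaussian approximation for the supremum of an
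arbitrary family of bounded-rank quadratic forms, which only requires the
contribution of a single observation to be negligible. We also determine the
order of complexity at which the bootstrap radius stops being tight.
Counterexamples show that normality, the rank bound and the inflation factor
cannot simply be dropped.
\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be independent copies of a centered random vector
$X\in\R^d$ with covariance $\Sigma$ and precision matrix $\Omega=\Sigma^{-1}$,
and let $A_n=\frac1n\sum_iX_iX_i^\top$. The proper amount of regularization in
an estimator of $\Omega$ is governed by the size of $A_n-\Sigma$ in a suitable
norm. This size depends on the unknown $\Sigma$, so it has to be estimated. The
estimate matters most when $d$ is large, which is also when resampling is
hardest to justify.

\textbf{Robust Selection}: \citet{COP} showed that the estimator
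\begin{equation}\label{est}
\hat K_\delta=\arg\min_{K\succ0}
\big\{\trace(KA_n)-\log\det K+\delta\norm{\vecc(K)}_p\big\}
\end{equation}
minimizes the worst-case loss over a Wasserstein ball of radius $\delta$ around
the empirical law of the matrices $X_iX_i^\top$. The transport cost is the
entrywise $\ell_q$ norm, $1/p+1/q=1$, and $p=1$ gives the graphical lasso.
Following \citet{BKM}, they ask that the ball contain a law with mean $\Sigma$
with probability $1-\alpha$. They prove that the smallest such radius for a
given sample, the \emph{Robust Wasserstein Profile} (RWP) function at $\Omega$,
equals $\norm{\vecc(A_n-\Sigma)}_q$. Their RobSel algorithm estimates its
quantile by Efron's bootstrap. The supporting limit theorem, like the later
analysis of \citet{Tran}, is for fixed $d$. A high-dimensional justification is
the problem with which their paper ends.

\textbf{The Bootstrap in High Dimensions}: The usual way to justify the
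bootstrap is to approximate a distribution, and this restricts the dimension.
For the maximum norm, the theory started by \citet{CCK} now allows general
covariance matrices \citep{CCKK,LM}, with error bounds that grow with $\log d$.
\citet{Deng} weakened the sample size requirement by multiplying the bootstrap
quantile by a factor such as $1.01$. We use the same device. His results assume
that $\log d$ is at most of order $n$. For the operator norm, the known results
assume eigenvalue decay or a small effective rank \citep{LEM,Lopes,Giessing},
and \citet{EKP} show that the bootstrap is inconsistent for spectral statistics
when $d$ is proportional to $n$. Dimension-free resampling bounds exist for
Gaussian or bounded summands \citep{ABR,MS}, but they lose a constant factor
for asymmetric summands. The summands $X_iX_i^\top-\Sigma$ are unbounded and
asymmetric even when $X$ is Gaussian.

\textbf{Contributions}: Robust selection requires only that the radius be large
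enough. We show that, for Gaussian data, this property persists after
distributional approximation has broken down.
\begin{itemize}
\item We prove a Gaussian approximation for $\norm{A_n-\Sigma}$ in every norm
defined by test matrices of bounded rank (Theorem~\ref{thm:clt}). Nothing is
assumed about the number of test matrices, their entropy or their variances.
\item We prove that $1+\eps$ times the RobSel radius has asymptotic coverage at
least $1-\alpha$, uniformly over $d$, $\Sigma$, all these norms and all
entrywise $\ell_q$ norms (Theorem~\ref{thm:main}).
\item We locate, up to constants, the point at which the radius changes from
first-order exact to unboundedly conservative (Theorem~\ref{thm:tight}). We
also give a counterexample for each hypothesis (Proposition~\ref{prop:ex}).
\end{itemize}

Section~\ref{sec:clt} states the Gaussian approximation, and
Section~\ref{sec:sel} applies it to RobSel. Section~\ref{sec:ex} contains the
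counterexamples and Section~\ref{sec:con} concludes. The proofs are in the
appendices.

\section{A Dimension-Free Gaussian Approximation of the RWP Function}
\label{sec:clt}

We begin with notation. The space $\Sd$ of symmetric $d\times d$ matrices
carries the inner product $\ip TM=\trace(TM)$ and the Frobenius norm
$\norm{\cdot}_F$. The Euclidean norm of a vector is $|x|$, and $d_W$ is the
Wasserstein distance of order one between the laws of its arguments. Unless
stated otherwise, $X\sim N(0,\Sigma)$ with $\Sigma\succ0$.

We say that a nonzero seminorm on $\Sd$ has \emph{test rank at most $k$} if
\begin{equation}\label{testrank}
\norm M=\sup_{T\in\cT}|\ip TM|
\end{equation}
for a bounded set $\cT\subset\Sd$ of matrices of rank at most $k$. Every
seminorm $\sup_{(u,v)\in S}|u^\top Mv|$, with $S$ an arbitrary bounded set of
pairs, has test rank at most two. This covers the entrywise maximum norm with
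arbitrary nonnegative weights, all $\ell_a\to\ell_b$ operator norms, the cut
norm, and sparse or restricted eigenvalue norms. The Ky Fan $k$-norm has test
rank at most $k$.

Take $\norm{U-V}$ as the transport cost on $\Sd$. Let $\mathcal C_n(\delta)$ be
the set of $K\succ0$ such that some law within cost $\delta$ of the empirical
law of the $X_iX_i^\top$ has mean $K^{-1}$. By Jensen's inequality, a
translation is the cheapest way to move a mean. Hence, as in \citet{COP},
\[
\Omega\in\mathcal C_n(\delta)\iff R_n(\Omega):=\norm{A_n-\Sigma}\le\delta .
\]
For fixed $d$, the limit of $\sqrt n(A_n-\Sigma)$ is the centered Gaussian
matrix $H$ with
$\mathrm{Cov}(h_{ij},h_{lm})=\Sigma_{il}\Sigma_{jm}+\Sigma_{im}\Sigma_{jl}$.
Our results involve two parameters, the size of this limit and the size of one
summand:
\[
\omega=E\norm H,\qquad \theta=E\norm{XX^\top-\Sigma}.
\]
To treat the sample and the bootstrap together, put
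$Z_\xi=\sum_{i=1}^n\xi_i(X_iX_i^\top-\Sigma)$ for $\xi\in\R^n$.

\begin{theorem}[Gaussian approximation]\label{thm:clt}
For every $k\ge1$ and $\eps>0$ there is a constant $C=C(k,\eps)$ with the
following property. Let $n$, $d$, $\Sigma$ and a seminorm of test rank at most
$k$ be arbitrary. Let $\xi,\xi'\in\R^n$ be unit vectors whose coordinates are
at most $\tau$ in absolute value, and let $H'$ be an independent copy of $H$.
Then
\[
d_W\Big((\norm{Z_\xi},\norm{Z_{\xi'}}),(\norm H,\norm{H'})\Big)
\le\eps\omega+C\big(\tau\theta+|\ip\xi{\xi'}|\,\omega\big).
\]
\end{theorem}

\begin{corollary}[Behavior of the RWP function]\label{cor:rwp}
For every seminorm of test rank at most $k$,
\[
d_W\big(\sqrt nR_n(\Omega),\norm H\big)\le\eps\omega+C(k,\eps)\frac{\theta}{\sqrt n},
\qquad\text{and}\qquad
E R_n(\Omega)\asymp\frac{\omega}{\sqrt n}+\frac\theta n ,
\]
where the implied constants depend only on $k$.
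\end{corollary}
\begin{proof}
Use $2n$ observations, with $\xi$ and $\xi'$ equal to $n^{-1/2}$ on the first
and the second half respectively, and zero elsewhere. This gives the first
claim and the upper bound. With $\eps=1/2$ it also gives
$\sqrt nER_n(\Omega)\ge\omega/2-C\theta/\sqrt n$. Combine this with
$ER_n(\Omega)\ge\theta/n$, which follows from Jensen's inequality.
\end{proof}

The relevant measure of dimension is therefore
\[
\kappa=\frac{\theta}{\sqrt n\,\omega}.
\]
The Gaussian limit is accurate relative to its own size when $\kappa\to0$, and
it has the wrong order when $\kappa\to\infty$. For a fixed unit vector $u$ and
any set $S$, the seminorm $\sup_{v\in S}|u^\top Mv|$ has $\kappa\asymp n^{-1/2}$,
however large $S$ is. Thus $\kappa\to0$ does not bound the entropy of $\cT$.

\begin{remark}
Bounds up to constants for quadratic and product processes, in terms of the
widths and radii of their index sets, are given by \citet{Men} and \citet{KL}.
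\citet{Han} obtains exact constants for certain Gaussian quadratic processes.
Theorem~\ref{thm:clt} concerns the distribution, and an arbitrary family $\cT$.
Its proof uses two known ideas: stopping a generic chaining at a favorable
scale, as in \citet{DNOS}, and comparison through Stein kernels, as in
\citet{NPV}. These handle the coarse scales of $\cT$. The fine scales may
contain far more than $e^n$ points, and the new step is
Lemma~\ref{lem:struct}, which deals with them. It shows that a fine-scale
quadratic form is nearly a sum of products in each of which one factor comes
from a short deterministic list. Given that factor, the product is Gaussian.
\end{remark}

\section{Selection of the regularization parameter in every dimension}
\label{sec:sel}

Fix $\alpha\in(0,1)$. Call an integer $B$ \emph{admissible} if
$r=\lceil(B+1)(1-\alpha)\rceil\le B$. RobSel draws $B$ samples of size $n$ with
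replacement from the data and computes their second moment matrices
$A^*_{n,b}$. It returns the $r$th smallest of the numbers
$\|A^*_{n,b}-A_n\|$, which we denote by $\lambda_{RS}$.

\begin{theorem}[Validity of RobSel]\label{thm:main}
For every $k\ge1$, $\alpha\in(0,1)$ and $\eps>0$,
\[
\liminf_{n\to\infty}\ \inf\
P\Big(\Omega\in\mathcal C_n\big((1+\eps)\lambda_{RS}\big)\Big)\ge1-\alpha .
\]
The infimum is over all $d\ge1$, all $\Sigma\succ0$, all admissible $B$, and
all seminorms that either have test rank at most $k$ or are of the form
$\norm{\vecc(\cdot)}_q$ with $q\in[1,\infty]$.
\end{theorem}

By a diagonal argument, $\eps$ may also tend to zero slowly with $n$. The
theorem rests on a dichotomy. If $\kappa\to0$, Theorem~\ref{thm:clt} applies to
the sample, and to the bootstrap once its largest weights are discarded.
Otherwise a single observation already accounts for a constant fraction of the
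error. A bootstrap sample repeats some observation about
\[
L_n=\log n/\log\log n
\]
times, and so it overestimates the error.

\begin{corollary}[Guarantee for the robust estimators]
Let $\delta=(1+\eps)\lambda_{RS}$, computed in the entrywise $\ell_q$ norm, and
let $\mathcal L(K)=\trace(K\Sigma)-\log\det K$. With probability at least
$1-\alpha-o(1)$, uniformly in $d$, $\Sigma$ and $q$, the optimal value of
\eqref{est} is an upper bound for $\mathcal L(\hat K_\delta)$, and
\[
\mathcal L(\hat K_\delta)\le\inf_{K\succ0}
\big\{\mathcal L(K)+2\delta\norm{\vecc(K)}_p\big\}.
\]
\end{corollary}
\begin{proof}
If $R_n(\Omega)\le\delta$, H\"older's inequality places the objective in
\eqref{est} between $\mathcal L(K)$ and
$\mathcal L(K)+2\delta\norm{\vecc(K)}_p$ for every $K$.
\end{proof}

Next we compare $\lambda_{RS}$ with the ideal radius $\lambda_{RWP}$, the
$(1-\alpha)$ quantile of $R_n(\Omega)$.

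\begin{theorem}[Tightness of RobSel]\label{thm:tight}
Fix $k$ and $\alpha$. Let $d$, $\Sigma$, an admissible $B$ and a seminorm of
test rank at most $k$ vary arbitrarily with $n$.
\begin{enumerate}[label=(\roman*)]
\item If $L_n\kappa\to0$ and $B\to\infty$, then
$\lambda_{RS}/\lambda_{RWP}\to1$ in probability.
\item If $L_n\kappa\to\infty$, then $\lambda_{RS}/\lambda_{RWP}$ and
$\lambda_{RS}/R_n(\Omega)$ tend to infinity in probability.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:glasso}
For the graphical lasso, $\kappa\asymp\sqrt{r_\infty/n}$, where
$r_\infty=(E\norm X_\infty)^2/\max_j\Sigma_{jj}\le2\log(2d)$. So RobSel is
first-order exact when $r_\infty\ll n/L_n^2$, however large $d$ is. It is
unboundedly conservative when $r_\infty\gg n/L_n^2$. The change occurs before
the Gaussian approximation of Corollary~\ref{cor:rwp} ends, since that holds
whenever $r_\infty\ll n$.
\end{remark}

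\section{Counterexamples and analysis}\label{sec:ex}

The bootstrap is not conservative in general when the dimension is large. Each
of the following examples removes one hypothesis of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:ex}
The probability that $\Omega\in\mathcal C_n((1+\eps)\lambda_{RS})$ tends to zero
in each of the following cases.
\begin{enumerate}[label=(\roman*)]
\item \emph{Non-Gaussian data:} $X$ is uniform on $\{-1,1\}^d$ with $d>2^n$,
the norm is the entrywise maximum, and $1+\eps<e/2$.
\item \emph{Test rank $n$:} $X\sim N(0,I_d)$ with $d=n^2$, the norm is the sum
of the $n$ largest singular values, and $1+\eps<e/2$.
\item \emph{No inflation:} $\eps=0$, $\alpha>1/2$, $B\to\infty$, the norm is
the entrywise maximum, and $X$ is Gaussian with a suitable sequence of diagonal
covariance matrices.
\end{enumerate}
\end{proposition}

By (i), sub-Gaussian tails and independent coordinates do not suffice. Case
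(iii) is relevant because RobSel is run with values as large as $\alpha=0.9$ in
\citet{COP} and \citet{Tran}, although the dimension in our example is
extremely large.

\section{Conclusion}\label{sec:con}

For Gaussian data, the ambiguity set selected by RobSel has its advertised
confidence level in every dimension, up to an arbitrarily small inflation of
the radius. The same holds for bootstrap confidence balls for $\Sigma$ in every
norm of bounded test rank. These results concern coverage and out-of-sample
loss, and they make no claim about recovery of the graph. The convergence is
uniform, but the proof gives no useful rate. Two questions remain open: whether
the inflation can be removed for $\alpha<1/2$, and whether the test rank can be
any $k=o(n)$.

\appendix

\section{Suprema of bounded-rank quadratic forms}

In this appendix $\Sigma=I$, so that
$\mathrm{Cov}(\ip TH,\ip{T'}H)=2\ip T{T'}$. The symbols $g,g',h$ denote
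independent standard Gaussian vectors, and $\Gamma$ a matrix with independent
standard Gaussian entries. Let $G$ be the matrix with rows $X_i^\top$. Fix a
unit vector $\xi$ with $\norm\xi_\infty\le\tau\le1$ and put
$D=\operatorname{diag}(\xi)$. The constants $C,C_1,\dots$, and those implied by
$\lesssim$, depend at most on $k$.

\subsection{Standard facts}

We use Gaussian concentration, the Sudakov--Fernique inequality and Bernstein's
inequality, together with the following results \citep{Ver,Tal}. For a bounded
set $S\subset\R^d$, write $\ell(S)=E\sup_{x\in S}|\ip gx|$.

\begin{enumerate}[label=(F\arabic*)]
\item \emph{Sudakov.} The set $S$ has a $\delta$-net with at most
$\exp(C\ell(S)^2/\delta^2)$ points.
\item \emph{Chevet.} $E\sup_{x\in S}|DGx|\lesssim\tau\ell(S)+\sup_{x\in S}|x|$.
\item \emph{Majorizing measures.} Let $0\in\cT\subset\Sd$ be finite and let
$\omega=E\max_{\cT}|\ip TH|$. There are nested partitions $\mathcal A_j$ of
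$\cT$ with at most $2^{2^j}$ cells such that
$\sum_j2^{j/2}\operatorname{diam}_FA_j(T)\le C\omega$ for every $T$, where
$A_j(T)$ is the cell containing $T$. Moreover, every process with $Y_0=0$ and
$\norm{Y_T-Y_{T'}}_{\psi_2}\le\norm{T-T'}_F$ satisfies $E\max|Y_T|\le C\omega$.
\item \emph{Maurey--Pisier} \citep{Pis}. A locally Lipschitz function $F$ of a
standard Gaussian vector satisfies
$\norm{F-EF}_{L^p}\le C\sqrt p\,\norm{\,|\nabla F|\,}_{L^p}$ for $p\ge2$.
\item \emph{Small balls} \citep[Theorem 8]{CW}. If $Z$ is a polynomial of degree
at most two in Gaussian variables, with values in a normed space and
$E\norm Z>0$, then $P(\norm Z\le tE\norm Z)\le C\sqrt t$. This extends to
seminorms by passing to a quotient.
\end{enumerate}

\subsection{Size and fluctuations}

For a finite family $\cF\subset\Sd$, define
\[
s(\cF)=\max_{T\in\cF}\norm T_F,\qquad
w(\cF)=E\max_{T\in\cF}|Tg|,\qquad
\vartheta(\cF)=E\max_{T\in\cF}|\ip{Tg}{g'}| .
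\]
Clearly $s\lesssim w\lesssim\vartheta$. Rotating $(g,g')$ by $45$ degrees shows
that
\begin{equation}\label{rot}
gg^\top-g'g'^\top\quad\text{and}\quad gg'^\top+g'g^\top
\quad\text{have the same law.}
\end{equation}
In particular, $\vartheta(\cF)\le E\max_{\cF}|\ip T{gg^\top-I}|$.

\begin{lemma}\label{lem:size}
Let $\cF$ consist of matrices of rank at most $k$. Then:
\begin{enumerate}[label=(\alph*)]
\item $E\max_{\cF}|\ip TH|\asymp w(\cF)$.
\item $E\max_{\cF}|\ip T{Z_\xi}|\lesssim w(\cF)+\tau\vartheta(\cF)$.
\item For $F=\max_{\cF}\ip T{Z_\xi}$ and $2\le p\le2\tau^{-2}$, we have
$\norm{F-EF}_{L^p}\lesssim\sqrt p\,(s(\cF)+\tau w(\cF))$. The same holds with
$H$ in place of $Z_\xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that every finite family of rectangular matrices $M$ of rank at
most $k$ satisfies
\begin{equation}\label{chevk}
E\max_M|\trace(M^\top\Gamma)|\le k\Big(E\max_M|Mg|+E\max_M|M^\top h|\Big).
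\end{equation}
Consider all terms $\sigma xy^\top$ of the singular value decompositions of the
matrices $\pm M$. For two such terms, with $a=\ip x{x'}$ and $b=\ip y{y'}$,
\[
|\sigma x-\sigma'x'|^2+|\sigma y-\sigma'y'|^2-\norm{\sigma xy^\top-\sigma'x'y'^\top}_F^2
=(\sigma-\sigma')^2+2\sigma\sigma'(1-a)(1-b)\ge0 .
\]
By Sudakov--Fernique,
$E\max\sigma x^\top\Gamma y\le E\max\sigma(\ip xh+\ip yg)$. Since
$\sigma|\ip yg|\le|Mg|$ and $\sigma|\ip xh|\le|M^\top h|$, we get \eqref{chevk}.

(a) The upper bound is \eqref{chevk}, because $H$ has the law of
$(\Gamma+\Gamma^\top)/\sqrt2$. For the lower bound, note that
$\big||Tg|-|T'g|\big|\le|(T-T')g|$, which has $\psi_2$ norm
$\lesssim\norm{T-T'}_F$. Now apply (F3) to $\cF\cup\{0\}$.

(b) By Jensen's inequality and \eqref{rot}, the left side is at most
$2E\max|\trace((DGT)^\top\Gamma)|$, with $\Gamma$ independent of $G$. Apply
\eqref{chevk} given $G$. By (F2), used given $g$, we have
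$E\max|DGTg|\lesssim\tau\vartheta+w$. The vector $G^\top Dh$ has the law of
$|Dh|\,g$, so $E\max|TG^\top Dh|\le w$.

(c) As a function of $G$, the variable $F$ has gradient of norm at most
$2\max\norm{DGT}_F\le2\sqrt k\,\Lambda$, where
$\Lambda=\max\norm{DGT}_{\rm op}$. Applying (F2) to
$\{Tx:T\in\cF,|x|\le1\}$ gives $E\Lambda\lesssim\tau w+s$. Since $\Lambda$ is
$\tau s$-Lipschitz, $\norm\Lambda_{L^p}\lesssim\tau w+s+\sqrt p\,\tau s$. Now use
(F4). For $H$ the claim is Gaussian concentration.
\end{proof}

\subsection{Families of small matrices}

For a subspace $V$, let $P_V$ be the orthogonal projection onto $V$, and let
$Q_V=I-P_V$.

\begin{lemma}\label{lem:struct}
Let $\cF\subset\Sd$ be a finite family of matrices of rank at most $k$. Suppose
that $0<\delta\le\Theta$, $\vartheta(\cF)\le\Theta$ and
$s(\cF)\le\delta^2/\Theta$. Then there are subspaces $V(T)$, $T\in\cF$, of
dimension at most $k$, such that the collection $\cV=\{V(T):T\in\cF\}$ satisfies
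\[
\log|\cV|\lesssim(\Theta/\delta)^2,\qquad\text{and}\qquad
E\max_{T\in\cF}|Q_{V(T)}Tg|\lesssim\delta .
\]
\end{lemma}

\begin{proof}
We may add $0$ to $\cF$. Write $s=s(\cF)\le\delta$ and $S(g)=\{Tg:T\in\cF\}$.
Then $E\,\ell(S(g))\le\Theta$. By Markov's inequality and (F1), there is
$m=C(\Theta/\delta)^2\ge1$ such that
\begin{equation}\label{ev1}
P\big(S(g)\text{ has a $\delta$-net with at most $e^m$ points}\big)\ge0.9 .
\end{equation}
This net is random, and the main task is to replace it by a deterministic one.
Put $\rho(x)=E\dist(x,S(g))$. The function $g\mapsto\dist(x,S(g))$ is
$s$-Lipschitz, and $s\sqrt m\lesssim\delta$. So every fixed set $\mathcal X$ of
at most $e^m+1$ points satisfies
\begin{equation}\label{ev2}
P\Big(\max_{x\in\mathcal X}|\dist(x,S(g))-\rho(x)|\le C_1\delta\Big)\ge0.9 .
\end{equation}
Let $C_2=C_1+16$ and $\mathcal P=\{x:\rho(x)\le C_2\delta\}$. This set contains
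$0$.

\emph{Step 1: $\mathcal P$ has a small net.} Let $C_3=2(C_1+C_2+1)$. Suppose
that $\mathcal P$ contains $\lfloor e^m\rfloor+1$ points at mutual distances
greater than $C_3\delta$. With positive probability the events in \eqref{ev1}
and \eqref{ev2} both occur for these points. Two of the points are then within
$(C_1+C_2+1)\delta$ of the same net point, a contradiction. So $\mathcal P$ has
a $C_3\delta$-net with at most $e^m$ points. Let $\cN$ be this net multiplied
by $\sqrt2$.

\emph{Step 2: $S(g)$ lies near $\cN$.} Let $T_*=T_*(g)$ maximize
$\dist(Tg,\cN)$. The vectors $g_\pm=(g\pm g')/\sqrt2$ are independent and
standard Gaussian. With probability at least $0.7$, the following three events
all occur:
\begin{itemize}
\item $|T_*g'|\le10\delta$ (by Markov's inequality, as $T_*$ is independent of
$g'$);
\item $S(g_+)$ has a $\delta$-net $\mathcal X(g_+)$ with at most $e^m$ points;
\item the event in \eqref{ev2} holds for $\mathcal X(g_+)$ and the vector $g_-$.
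\end{itemize}
On their intersection, choose $x\in\mathcal X(g_+)$ within $\delta$ of
$T_*g_+$. Since $|T_*g_+-T_*g_-|=\sqrt2|T_*g'|\le15\delta$, we have
$\dist(x,S(g_-))\le16\delta$. The third event then gives $x\in\mathcal P$.
Also $|T_*g-\sqrt2\,T_*g_+|\le10\delta$. With $C_4=10+\sqrt2(1+C_3)$ we
conclude that
\begin{equation}\label{ev3}
P\Big(\max_{T\in\cF}\dist(Tg,\cN)\le C_4\delta\Big)\ge0.7 .
\end{equation}

\emph{Step 3: the subspaces.} Fix $T$. Let $\Pi$ be the projection onto its
range, and let $\cN_T=\{y\in\cN:|y-\Pi y|\le C_4\delta\}$. Choose
$y_1,\dots,y_l\in\cN_T$, with $0\le l\le k$, so that $\Pi y_1,\dots,\Pi y_l$
is a basis of maximal volume for the span of $\Pi\cN_T$. Let $V(T)$ be the span
of $y_1,\dots,y_l$. There are at most $(e^m+1)^k$ possible subspaces.

By Cramer's rule, each $y\in\cN_T$ has $\Pi y=\sum_ic_i\Pi y_i$ with
$|c_i|\le1$. Hence $\dist(y,V(T))\le(k+1)C_4\delta$. On the event in
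\eqref{ev3}, the point of $\cN$ nearest to $Tg$ belongs to $\cN_T$, for every
$T$. Thus $\max_T|Q_{V(T)}Tg|$ has median at most $(k+2)C_4\delta$. It is an
$s$-Lipschitz function of $g$, so its mean is $\lesssim\delta$.
\end{proof}

\begin{lemma}\label{lem:small}
In the setting of Lemma~\ref{lem:struct}, suppose also that $w(\cF)\le w$,
where $\delta\le w\le\Theta$. Then
\[
\Big|E\max_{T\in\cF}\ip T{Z_\xi}-E\max_{T\in\cF}\ip TH\Big|
\lesssim\Delta:=\delta+\frac{\tau\Theta w}{\delta}.
\]
\end{lemma}

\begin{proof}
Choose $p=C(\Theta/\delta)^2\ge\max(2,\log|\cV|)$. If $p>\tau^{-2}$, then
$\Delta\gtrsim w+\tau\Theta$, and Lemma~\ref{lem:size}(a,b) gives the claim.
Assume therefore that $p\le\tau^{-2}$. With $s=s(\cF)$, we have
\[
s\sqrt p\lesssim\delta,\qquad sp\lesssim\Theta,\qquad
E\max_{V\in\cV}|P_Vg|\lesssim\sqrt p .
\]
Write $P=P_{V(T)}$ and $Q=Q_{V(T)}$. Split $T=T^\circ+T^r$, where
\[
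T^\circ=PTQ+QTP,\qquad T^r=QTQ+PTP=T-PT-TP+2PTP .
\]
Both parts have rank at most $2k$ and Frobenius norm at most $s$.

The first expression for $T^r$ gives $|T^rg|\le|QTg|+2s|Pg|$, so
$w(\{T^r\})\lesssim\delta$. The second gives
$\vartheta(\{T^r\})\lesssim\Theta+\sqrt p\,w+sp\lesssim\Theta w/\delta$. By
Lemma~\ref{lem:size}(a,b), replacing $T$ by $T^\circ$ changes each of the two
expectations by $\lesssim\Delta$. Moreover $w(\{T^\circ\})\lesssim w$.

For $V\in\cV$, let $F_V=\max_{T:V(T)=V}\ip{T^\circ}{Z_\xi}$, and define $F_V^H$
in the same way from $H$. Since $p\ge\log|\cV|$, Lemma~\ref{lem:size}(c) gives
\[
E\max_V|F_V-EF_V|\le e\max_V\norm{F_V-EF_V}_{L^p}
\lesssim\sqrt p\,(s+\tau w)\lesssim\Delta ,
\]
and likewise for $F_V^H$. It remains to compare $EF_V$ with $EF_V^H$ for a
fixed $V$.

We have $\ip{T^\circ}{Z_\xi}=2\sum_i\xi_i\ip{TPX_i}{QX_i}$. Given the vectors
$PX_i$, this is a centered Gaussian process. For $U=T-T'$ its increment has
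variance $4\trace(QU\hat PUQ)$, where $\hat P=\sum_i\xi_i^2PX_iX_i^\top P$. The
increment of $\ip{T^\circ}H$ has the same variance with $P$ in place of
$\hat P$. Let $\zeta=\|\hat P-P\|_{\rm op}$, so that
$(1-\zeta)P\preceq\hat P\preceq(1+\zeta)P$. Applying Sudakov--Fernique in both
directions gives $|EF_V-EF_V^H|\le E\zeta\cdot EF_V^H$. Finally,
$E\zeta\lesssim(\sum_i\xi_i^4)^{1/2}\le\tau$ and $EF_V^H\lesssim w$, and
$\tau w\le\Delta$.
\end{proof}

\section{Proofs of the main results}

Replacing each $T\in\cT$ by $\Sigma^{1/2}T\Sigma^{1/2}$ preserves ranks. So for
seminorms of bounded test rank we may assume $\Sigma=I$. Finite subsets of
$\cT$ approximate \eqref{testrank} within a factor arbitrarily close to one.
We may thus take $\cT$ finite, with $0\in\cT=-\cT$. We scale so that
$\omega=1$. By Lemma~\ref{lem:size}(a),
\[
s(\cT)\lesssim w(\cT)\asymp1\lesssim\vartheta(\cT)\le\theta .
\]

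\subsection{Proof of Theorem~\ref{thm:clt}}

\begin{proof}
By Lemma~\ref{lem:size}(b), the distance in question is
$\lesssim1+\tau\theta$. It therefore suffices to show that it tends to zero
along any sequence of instances with $\tau\theta\to0$ and $\ip\xi{\xi'}\to0$.
By Lemma~\ref{lem:size}, the second moments of the four norms stay bounded
along such a sequence. So it is enough to prove that
\begin{equation}\label{goal}
E\varphi(\norm{Z_\xi},\norm{Z_{\xi'}})-E\varphi(\norm H,\norm{H'})\to0
\end{equation}
for each smooth, compactly supported $\varphi$. Put $w=\max(1,2w(\cT))$ and
$\Theta=\max(w,2\theta)$. Then $w\lesssim1$ and $\tau\Theta\to0$. Fix an
integer $J\ge2$.

\emph{Step 1: reduction to few test matrices.} Take the partitions and the
constant $C\ge1$ of (F3). Let $j_0$ be the least integer with
$2^{j_0/2}\ge CJ\Theta$. For each $T$, some $j\in\{j_0,\dots,j_0+J-1\}$
satisfies
\begin{equation}\label{stop}
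2^{j/2}\operatorname{diam}_FA_j(T)\le C/J .
\end{equation}
Take the least such $j$, and call $A_j(T)$ a stopped cell of level $j$. Since
the partitions are nested, the stopped cells form a partition $\mathcal E$ of
$\cT$. It satisfies $\log|\mathcal E|\le2^{j_0+J}=O_J(\Theta^2)=o(\tau^{-2})$.
Choose $T_c\in c$ for each $c\in\mathcal E$, and set
\[
F_c(M)=\max_{T\in c}\ip{T-T_c}M,\qquad \mu_c=EF_c(H),\qquad
f(M)=\max_{c\in\mathcal E}\big(\ip{T_c}M+\mu_c\big).
\]
Then $\big|\norm M-f(M)\big|\le\max_c|F_c(M)-\mu_c|$.

The matrices in $c-T_c$ have rank at most $2k$, and
\[
s(c-T_c)\le\frac1{J^2\Theta},\qquad w(c-T_c)\le w,\qquad
\vartheta(c-T_c)\le\Theta .
\]
Lemma~\ref{lem:small} with $\delta=1/J$ gives
$|EF_c(Z_\xi)-\mu_c|\lesssim1/J+o(1)$, uniformly in $c$. For a cell of level
$j$, apply Lemma~\ref{lem:size}(c) with $p=2^{j+1}=o(\tau^{-2})$. By
\eqref{stop} and Markov's inequality,
$|F_c(Z_\xi)-EF_c(Z_\xi)|\lesssim1/J+o(1)$ outside an event of probability
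$e^{-p}$. Summed over all cells, these probabilities are at most
$\sum_{j\ge j_0}e^{-2^j}\le2e^{-J^2}$. The same argument applies to $Z_{\xi'}$,
$H$ and $H'$. Hence replacing $\norm\cdot$ by $f$ changes the left side of
\eqref{goal} by at most $C_\varphi/J+o(1)$.

\emph{Step 2: smoothing.} Let
$f_\beta(M)=\beta^{-1}\log\sum_c\exp\beta(\ip{T_c}M+\mu_c)$, with $\beta$ so
large that $|f_\beta-f|\le1/J$. Let $\tilde f(M)=Ef_\beta(M+H/J)$. Since
$\omega=1$, we have $|\tilde f-f|\le2/J$. The gradient of $f_\beta$ is
$\sum_cp_cT_c$ for a probability vector $(p_c)$, and its Hessian is
$\frac\beta2\sum_{c,c'}p_cp_{c'}(T_c-T_{c'})^{\otimes2}$. Therefore
$\nabla\tilde f$ is a convex combination of the $T_c$, and
\[
\nabla^2\tilde f(M)=\sum_{c,c'}\nu_{cc'}(M)\,(T_c-T_{c'})^{\otimes2},
\qquad\nu_{cc'}\ge0 .
\]
Gaussian integration by parts gives, for every $M$,
\begin{equation}\label{hess}
\frac2J\sum_{c,c'}\nu_{cc'}(M)\norm{T_c-T_{c'}}_F^2
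=E\ip{\nabla f_\beta(M+H/J)}H\le E\norm H=1 .
\end{equation}

\emph{Step 3: interpolation.} Write $\xi^1=\xi$, $\xi^2=\xi'$,
$Z_a=Z_{\xi^a}$ and $S_{ab}=\sum_i\xi^a_i\xi^b_iX_iX_i^\top$. Apply the
identity $E[(g^\top Tg-\trace T)\psi(g)]=E\ip{Tg}{\nabla\psi(g)}$ to each
$X_i$. For smooth $\Psi$ with bounded derivatives, this yields
\[
E\big[\ip T{Z_a}\Psi(Z_1,Z_2)\big]=2\sum_{b=1}^2E\trace(TS_{ab}\nabla_b\Psi).
\]
Independent copies $H_1,H_2$ of $H$ satisfy the same identity with
$1_{a=b}I$ in place of $S_{ab}$. Take them independent of the data, and let
\[
\Phi(M_1,M_2)=\varphi(\tilde f(M_1),\tilde f(M_2)),\qquad
M_a(t)=\sqrt t\,Z_a+\sqrt{1-t}\,H_a .
\]
It follows that
\[
\frac{d}{dt}E\Phi(M_1(t),M_2(t))=\sum_{a,b}E\,\mathcal D_{ab}\big(\nabla^2_{ab}\Phi\big),
\]
where $\mathcal D_{ab}$ is the linear functional defined by
$\mathcal D_{ab}(U\otimes U')=\trace(U(S_{ab}-1_{a=b}I)U')$. Here
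\[
\nabla^2_{ab}\Phi=\partial_{ab}\varphi\;\nabla\tilde f(M_a)\otimes\nabla\tilde f(M_b)
+1_{a=b}\,\partial_a\varphi\;\nabla^2\tilde f(M_a).
\]
Let $\zeta$ be the maximum of
$|\mathcal D_{ab}(U\otimes U')|/(\norm U_F\norm{U'}_F)$ over $a,b$ and over
nonzero $U,U'$ of the form $T_c$ or $T_c-T_{c'}$. By \eqref{hess} and
$s(\cT)\lesssim1$, the derivative is at most $C_\varphi J\,E\zeta$ in absolute
value. To bound $E\zeta$, write
\[
\mathcal D_{ab}(U\otimes U')=\sum_i\xi_i^a\xi_i^b\big(\ip{UX_i}{U'X_i}-\ip U{U'}\big)
+\big(\ip{\xi^a}{\xi^b}-1_{a=b}\big)\ip U{U'} .
\]
The centered variables in the sum have $\psi_1$ norm
$\lesssim\norm U_F\norm{U'}_F$. Their coefficients have Euclidean norm at most
$\tau$ and maximum at most $\tau^2$. With $m=\log(2|\mathcal E|)$, Bernstein's
inequality and a union bound give
\[
E\zeta\lesssim\tau\sqrt m+\tau^2m+|\ip\xi{\xi'}|\to0 .
\]
So the limit superior of the absolute value of the left side of \eqref{goal} is
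at most $C_\varphi/J$. Let $J\to\infty$.
\end{proof}

\subsection{The bootstrap weights and the order statistic}\label{app:boot}

Let $N_i$ be the number of times that $X_i$ occurs in a bootstrap sample, and
put $\xi_i=(N_i-1)/\sqrt n$. Since $\sum_i\xi_i=0$, we have
$\sqrt n(A_n^*-A_n)=Z_\xi$. For an independent copy $\xi'$,
\begin{equation}\label{weights}
|\xi|\to1,\qquad\ip\xi{\xi'}\to0,\qquad\max_iN_i/L_n\to1
\end{equation}
in probability. The first two limits follow from Chebyshev's inequality. The
third is the classical maximum load of $n$ balls in $n$ bins \citep{RS}.

Write $R=\sqrt nR_n(\Omega)$, $R^*=\norm{Z_\xi}$ and
$\lambda=\sqrt n\lambda_{RS}$. Let $F^*$ be the distribution function of $R^*$
given the data. Generating the replicates by the quantile transform, we may
assume that
\begin{equation}\label{quant}
\lambda\le t\iff U_n\le F^*(t),
\end{equation}
where $U_n$ is the $r$th smallest of $B$ independent uniform variables,
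independent of the data.

All our claims can be checked along subsequences of an arbitrary sequence of
instances, and we pass to subsequences freely. In particular, we assume that
$B$ is constant or tends to infinity. Then $U_n\Rightarrow U$, where $0<U<1$
almost surely and $EU\ge1-\alpha$. We also assume that $\norm H\Rightarrow Y$,
with distribution function $F$. Since $\omega=1$, (F5) shows that $Y>0$ almost
surely.

\begin{lemma}\label{lem:order}
Suppose that $R\Rightarrow Y$ and that $(F^*(t)-F(t))_+\to0$ in probability for
every $t$. Then $\limsup P(R>(1+\eps)\lambda)\le\alpha$.
\end{lemma}

\begin{proof}
Let $\gamma=\sqrt{1+\eps}$. Use a finite geometric grid of ratio $\gamma$,
together with $F(0)=0$ and monotonicity. This gives
$\sup_t(F^*(t)-F(\gamma t))_+\to0$ in probability. By \eqref{quant}, for each
$\eta>0$,
\[
\limsup P(R>\gamma^2\lambda)\le\limsup P\big(U_n\le F(R/\gamma)+\eta\big)
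\le P\big(U\le F(Y/\gamma)+\eta\big),
\]
with $U$ and $Y$ independent. The last step holds because $F$ is upper
semicontinuous, so the set involved is closed. Let $\eta\downarrow0$, and let
$F^{-1}$ be the quantile function. Since $Y>0$,
\[
P\big(F^{-1}(U)\le Y/\gamma\big)\le P\big(F^{-1}(U)<Y\big)\le E(1-U)\le\alpha .
\qedhere
\]
\end{proof}

We will use the following device of \citet{Hoe}. If two conditionally
independent bootstrap copies of a statistic converge jointly to two independent
copies of a limit, then its conditional law converges weakly in probability to
that limit. Indeed, the conditional mean of a bounded continuous test function
then has the right limiting mean and vanishing variance.

\subsection{Proof of Theorem~\ref{thm:tight}}

\begin{proof}
(i) Corollary~\ref{cor:rwp} gives $R\Rightarrow Y$. By \eqref{weights},
$\norm\xi_\infty\theta=O_P(L_n\kappa)$, which tends to zero. Apply
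Theorem~\ref{thm:clt} to $\xi/|\xi|$ and $\xi'/|\xi'|$, given the weights. By
Hoeffding's device, $F^*$ converges weakly to $F$ in probability. The
distribution function of $\norm H$ is log-concave, because Gaussian measures
are. Hence so is $F$, and $F$ cannot be constant at level $1-\alpha$ on an
interval. Therefore both $\lambda$ and $\sqrt n\lambda_{RWP}$ converge to
$F^{-1}(1-\alpha)>0$.

(ii) By Corollary~\ref{cor:rwp} and Markov's inequality, $R=O_P(1+\kappa)$ and
$\sqrt n\lambda_{RWP}=O(1+\kappa)$. Jensen's inequality and \eqref{weights} give
\[
E[R^*\mid\xi]\ge\norm\xi_\infty\theta=(1+o_P(1))L_n\kappa .
\]
Since $L_n\kappa/(1+\kappa)\to\infty$, (F5) shows that
$R^*/(1+\kappa)\to\infty$ in probability. Thus $F^*(t(1+\kappa))\to0$ in
probability for every $t$. By \eqref{quant} and $U>0$, we get
$\lambda/(1+\kappa)\to\infty$ in probability.
\end{proof}

To verify Remark~\ref{rem:glasso}, let $v_j=\Sigma^{1/2}e_j$ and
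$x_j=\ip{v_j}g$, and order the variables so that $\sigma=|v_1|=\max_j|v_j|$.
For the maximum norm, $\max_T|Tg|=\frac12\max_{j,l}|x_jv_l+x_lv_j|$. This is at
most $\sigma\norm x_\infty$. It is at least $\sigma|x_1|$ and at least
$\frac\sigma2(\norm x_\infty-|x_1|)$. So $\omega\asymp\sigma E\norm X_\infty$ by
Lemma~\ref{lem:size}(a). Also $|\theta-E\norm X_\infty^2|\le\sigma^2$ and
$\theta\gtrsim\sigma^2$, so $\theta\asymp E\norm X_\infty^2\asymp(E\norm X_\infty)^2$.

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Along a subsequence, one of the following four cases holds.

\emph{Case 1: bounded test rank, $\kappa$ bounded away from zero.} Then
$L_n\kappa\to\infty$, and the coverage tends to one by
Theorem~\ref{thm:tight}(ii).

\emph{Case 2: bounded test rank, $\kappa\to0$.} Here $R\Rightarrow Y$ by
Corollary~\ref{cor:rwp}. Choose $l_n\to\infty$ with $l_n\kappa\to0$, and put
$\bar\xi_i=\xi_i1_{N_i\le l_n}$. Since $E(N_1-1)^4$ is bounded,
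$E|\xi-\bar\xi|^2\to0$. So the first two limits in \eqref{weights} hold for the
truncated weights, and $\|\bar\xi\|_\infty\theta\le l_n\kappa\to0$. By
Theorem~\ref{thm:clt} and Hoeffding's device, the conditional law of
$\|Z_{\bar\xi}\|$ converges weakly to $F$ in probability.

Let $\bar T\in\cT$ maximize $\ip T{Z_{\bar\xi}}$. Then
\[
R^*\ge\ip{\bar T}{Z_\xi}=\|Z_{\bar\xi}\|+\ip{\bar T}{Z_{\xi-\bar\xi}} .
\]
Given the weights, $\bar T$ and $Z_{\xi-\bar\xi}$ depend on disjoint sets of
observations. The last term therefore has second moment at most
$2s(\cT)^2E|\xi-\bar\xi|^2\to0$. By right continuity of $F$, we get
$(F^*(t)-F(t))_+\to0$ in probability for every $t$. Lemma~\ref{lem:order}
applies. Cases 1 and 2 prove the theorem for bounded test rank.

\emph{Case 3: entrywise norms with $q\to\infty$.} The value $q=\infty$ is
already covered. For finite $q$ we use the max-stability embedding of $\ell_q$
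into $\ell_\infty$ \citep{And}. Let $\chi_{jl}$ be independent standard
exponential variables, and define
$\norm M_\chi=\max_{j,l}\chi_{jl}^{-1/q}|m_{jl}|$. This random norm has test
rank at most two. For fixed $M\ne0$, the ratio
$\norm M_\chi/\norm{\vecc(M)}_q$ has the law of $\chi_{11}^{-1/q}$, which tends
to one in probability.

Mark with a tilde the statistics computed in $\norm\cdot_\chi$ from the same
bootstrap samples. Then $R\le(1+\eps)\tilde R$ with probability tending to one.
The expected fraction of replicates with $\tilde R_b^*>(1+\eps)R_b^*$ tends to
zero. Compute $\tilde\lambda$ at level $\alpha'=\alpha$ if $B$ is constant, and
at any fixed level $\alpha'\in(\alpha,1)$ if $B\to\infty$. In both situations
$\tilde\lambda\le(1+\eps)\lambda$ with probability tending to one. The result
for test rank two is uniform in the norm, so it applies given $\chi$. Hence
\[
\limsup P\big(R>(1+\eps)^3\lambda\big)
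\le\limsup P\big(\tilde R>(1+\eps)\tilde\lambda\big)\le\alpha' .
\]
Since $\eps$ and $\alpha'$ are arbitrary, the claim follows.

\emph{Case 4: entrywise norms with $q\le q_0<\infty$.} This case reduces to the
classical central limit theorem. Let $\sigma_e^2$ be the variance of the entry
$e$ of $H$, and let $\bar\sigma=(\sum_e\sigma_e^q)^{1/q}$. Then $\bar\sigma$ is
comparable to $\omega=1$, with constants depending on $q_0$. Draw independent
entries $e_1,\dots,e_J$ with probabilities $\sigma_e^q/\bar\sigma^q$. Let $M$
be $H$, or $Z_u$ for a unit vector $u$. Each $m_e/\sigma_e$ is a centered
Gaussian polynomial of degree at most two with variance one, so its moments of
order $2q_0$ are bounded. Therefore
\[
E\Big(\frac1J\sum_{j=1}^J\Big|\frac{m_{e_j}}{\sigma_{e_j}}\Big|^q
-\frac{\norm{\vecc(M)}_q^q}{\bar\sigma^q}\Big)^2\le\frac{C(q_0)}J .
\]
For fixed $J$, Lyapunov's theorem applies to these standardized entries of
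$(Z_u,Z_{u'})$, uniformly in the chosen entries, whenever
$\norm u_\infty+\norm{u'}_\infty+|\ip u{u'}|\to0$. Letting $J\to\infty$
afterwards, we find that the two norms converge jointly to independent copies
of $Y$. By \eqref{weights} and Hoeffding's device, $R\Rightarrow Y$ and $F^*$
converges weakly to $F$ in probability. Lemma~\ref{lem:order} finishes the
proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ex}}

\begin{proof}
The average $\frac1n\sum_i|N_i-1|$ is twice the fraction of omitted
observations, so it tends to $2/e$ in probability. For (i) and (ii) it suffices
to show that $R^*\le(2/e+o_P(1))R$. Indeed, $F^*(cR)\to1$ then holds for every
$c>2/e$, and \eqref{quant} with $U<1$ gives $P(\lambda\le cR)\to1$.

(i) Two of the $d>2^n$ variables agree on all $n$ observations, so
$R_n(\Omega)=1$. Every entry of $A_n^*-A_n$ is at most
$\frac1n\sum_i|N_i-1|$ in absolute value.

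(ii) Testing against the projection onto the span of the data gives
$R_n(\Omega)\ge\trace A_n-n=(1+o_P(1))d$. On the other hand,
$\norm{A_n^*-A_n}\le\frac1n\sum_i|N_i-1|\,|X_i|^2$, and
$\max_i|X_i|^2=(1+o_P(1))d$.

(iii) Take $\Sigma=\operatorname{diag}(1,\sigma^2,\dots,\sigma^2)$ with
$2\sigma^2\log d=\sqrt n$, and let $x_i$ be the first coordinate of $X_i$. Fix
$n$ and $c\in\R^n$, and let $d\to\infty$. In absolute value, the largest
off-diagonal entry in the first row of $Z_c$ tends in probability to
$n^{1/4}(\sum_ic_i^2x_i^2)^{1/2}$. The entries outside the first row and column
are at most $(1+o_P(1))\norm c_\infty\sqrt n$. This follows from
Cauchy--Schwarz, since the maximum of $d$ independent $\chi^2_n$ variables is
$(2+o_P(1))\log d$.

Choose $d=d_n$ so large that, with probability at least $1-1/n$, both
statements hold with additive error at most $1/n$ for $c=(1,\dots,1)$ and for
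the finitely many possible vectors $c=(N_i-1)_i$. For the sample and for a
random bootstrap draw, the first row then contributes a term of order
$n^{3/4}$. The $(1,1)$ entry is $O_P(\sqrt n)$, and the other entries are
$O_P(L_n\sqrt n)$. Consequently
\[
(R^*)^2-R^2=\frac1{\sqrt n}\sum_ia_i+\frac1{\sqrt n}\sum_ia_i(x_i^2-1)+o_P(1),
\qquad a_i=(N_i-1)^2-1 .
\]
The first term is Pearson's statistic after centering and scaling, and it
converges to $N(0,2)$ \citep{Mor}. For two independent bootstrap draws we have,
in probability, $\frac1n\sum_ia_i^2\to3$, $\frac1n\sum_ia_ia_i'\to0$ and
$\max_i|a_i|/\sqrt n\to0$. Given the weights, Lindeberg's theorem thus shows
that the two copies of the second term converge to independent $N(0,6)$
variables. By Hoeffding's device, the conditional law of $(R^*)^2-R^2$ tends to
$N(0,8)$. So the fraction of replicates strictly below $R$ tends to
$1/2>1-\alpha$, and $P(\lambda<R)\to1$.
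\end{proof}

\end{document}
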